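\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Conservativeness of Huber-White inference in pseudo-observation-based regression: a characterization, and its failure in multi-state models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard errors in pseudo-observation regression are usually taken from the Huber-White estimator. This estimator is inconsistent, but it is widely tolerated because it errs upwards for survival and competing risks data. We determine when it does so in general. For an arbitrary smooth estimator and observation scheme, we give a necessary and sufficient condition that involves only first-order influence functions. Under right-censoring, we then classify the linear estimation methods that are conservative for all outcomes and designs: their limiting pseudo-observations are least squares residuals with respect to one fixed linear space. Inverse probability weighting has this property if and only if the censoring model is fitted efficiently. Finally, we show that conservativeness fails in the original application of pseudo-observations, Aalen-Johansen estimation of state occupation probabilities. In every multi-state model with two consecutive transitions, the asymptotic type-I error of the usual two-sample test can be arbitrarily close to one. This holds with completely independent censoring of any positive amount and with Markov processes in both groups. The same conclusions apply to the naive bootstrap without studentization.
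\end{abstract}

\section{Introduction}

Pseudo-observations were proposed by \citet{akr} to relate covariates to state occupation probabilities in multi-state models. A censored response is replaced by a jackknife pseudo-value of an estimator of its marginal mean, in their case the Aalen-Johansen estimator. An ordinary estimating equation is then solved, and standard errors are computed by the Huber-White formula as if the pseudo-values were independent. The same recipe is now applied to many other estimands.

Following the expansion of \citet{graw}, it was found by \citet{jm} and \citet{opp17} that the dependence between pseudo-observations contributes to the limiting covariance. \citet{mod} proved for general smooth functionals that the Huber-White estimator and the naive bootstrap both miss this contribution, and that a plug-in estimator based on second derivatives recovers it. They also point out that the plug-in estimator has been implemented for only a few estimands.

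For most analyses, the decisive question is therefore the \emph{direction} of the error. Standard errors that are too large cost power, whereas standard errors that are too small invalidate the analysis. The error is upwards for the Kaplan-Meier estimator \citep{jm} and for cumulative incidences \citep{opp18}. \citet[Theorem~2]{o25} extended this to competing risks outcomes with stratified Kaplan-Meier weights. On this basis, \citet{mod} expect their findings on conservative tests to carry over to other estimands.

In this article we answer the question in three steps.
\begin{enumerate}[(i)]
\item For any smooth estimator and any observation scheme, we give a necessary and sufficient condition for the Huber-White covariance to be conservative in all regression models (Theorem~\ref{thm:criterion}).
\item Under right-censoring, we classify the linear estimation methods with this property (Theorem~\ref{thm:classification}). The covariance inequality forces an orthogonal projection structure, and with it an exact formula for the bias. Censoring weights from a Cox model pass the criterion, while those from Aalen's additive model generally do not (Theorem~\ref{thm:weights}).
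\item The Aalen-Johansen estimator fails the criterion at every sufficiently regular illness-death distribution (Theorem~\ref{thm:generic}). The variance can be underestimated by an arbitrarily large factor (Theorem~\ref{thm:unbounded}). Among multi-state models with a common initial state, competing risks models are the only ones in which the usual analysis is always conservative.
\end{enumerate}

One direction of (ii) rests on a familiar principle: ignoring the efficient estimation of a missingness mechanism overstates the variance \citep{pierce,rrz,henmi,lok}. What is new is the converse, namely that no other mechanism can make a linear pseudo-observation method conservative. An intermediate condition in our proof resembles the self-efficiency that \citet{meng} introduced for multiple imputation, and we borrow his term. Too small sandwich variances are known in causal inference when the target population depends on the weight model \citep{reifeis,morita}. In our results, the estimand does not depend on the censoring distribution.

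Section~\ref{sec:model} sets up the model and recalls the limit theorems that we use. Sections~\ref{sec:criterion}, \ref{sec:classification} and~\ref{sec:multistate} contain (i), (ii) and (iii), and Section~\ref{sec:discussion} draws practical conclusions. All proofs are in Appendix~\ref{app}.

\section{Model, notation, and previous results}\label{sec:model}

Let $W$ be the complete data of a subject, $V=v(W)$ a bounded response, $Z$ the covariates, and $X$ what is observed of $W$. We assume that the conditional distribution of $X$ given $(W,Z)$ is $K(W,\cdot)$ for a Markov kernel $K$. Covariates that influence censoring are included in both $W$ and $X$, so that completely independent and covariate-dependent censoring are both covered. The kernel $K$ is held fixed, but the analyst need not know it.

The distribution $Q$ of $W$ ranges over the set $\cQ$ of all probability measures whose density with respect to a fixed $Q_0$ is bounded and bounded away from zero. We write $E_Q$ for expectations, and $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the $L^2$ inner product and norm on functions of $X$. These norms are equivalent for all $Q\in\cQ$. Hence the closed subspace
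\[
\cN=\{g\in L^2: E(g(X)\mid W)=0\}
\]
does not depend on $Q$.

As in \citet{opp17}, the mean of $V$ is estimated from an i.i.d.\ sample by $\hat\theta_n=\phi(F_n)$, where $F_n=n^{-1}\sum_{k=1}^n\delta_{X_k}$ and $x\mapsto\delta_x$ maps into a Banach space $D$. Functions of the observations formed from $\phi$ and its derivatives are taken to be measurable. The following assumption is in force throughout.

\begin{assumption}\label{ass:functional}
We have $\sup_x\|\delta_x\|_D<\infty$, and for every $Q\in\cQ$ there is an $F_Q\in D$ such that
\begin{enumerate}[(a)]
\item $\|F_n-F_Q\|_D=o_p(n^{-1/4})$ under $Q$,
\item near $F_Q$, the functional $\phi$ has a Lipschitz continuous second Fr\'echet derivative,
\item $\phi(F_Q)=E_Q(V)$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) are the smoothness conditions of \citet{mod}, and (c) is consistency. Put
\[
\theta_Q(x)=\phi(F_Q)+\phi'_{F_Q}(\delta_x-F_Q),\qquad
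\ddot\phi_Q(x,y)=\phi''_{F_Q}(\delta_x-F_Q,\delta_y-F_Q).
\]
Both functions are bounded. We call $\theta_Q$ the \emph{limiting pseudo-observation}. It is the value that an observation receives within a large sample from $Q$. By Taylor's formula,
\begin{equation}\label{eq:linear}
\hat\theta_n=\frac1n\sum_{k=1}^n\theta_Q(X_k)+o_p(n^{-1/2}).
\end{equation}

A \emph{regression model} consists of a distribution of $(W,Z)$ with $W\sim Q\in\cQ$, a mean function with $E(V\mid Z)=\mu(\beta_0,Z)$, and an $\mathbb R^q$-valued function $A(\beta,Z)$ such that $A=A(\beta_0,Z)$ is square integrable. With the pseudo-observations $\hat\theta_{n,k}=n\hat\theta_n-(n-1)\hat\theta_n^{(k)}$, where $\hat\theta_n^{(k)}$ omits subject $k$, the estimator $\hat\beta_n$ solves
\[
\sum_{k=1}^n A(\beta,Z_k)\bigl(\hat\theta_{n,k}-\mu(\beta,Z_k)\bigr)=0.
\]
The Huber-White estimator $\hat\Sigma_n^{\mathrm{HW}}$ is the average outer product of these summands at $\hat\beta_n$. Define
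\[
U=A\bigl(\theta_Q(X)-\mu(\beta_0,Z)\bigr),\qquad h(x)=E\bigl(A\,\ddot\phi_Q(X,x)\bigr),
\]
\[
\Sigma=\Cov\bigl(U+h(X)\bigr),\qquad \tilde\Sigma=\Cov(U),\qquad M=-E\bigl(A\,\partial_\beta\mu(\beta_0,Z)\bigr).
\]

We use the following known results. Suppose that $A$ and $\mu$ are continuously differentiable in $\beta$ and that $M$ is invertible. Suppose also that, near $\beta_0$, the functions $A$ and $A\mu$ are dominated square integrable and $(\partial_\beta A)\mu$, $A\partial_\beta\mu$ and $\partial_\beta A$ are dominated integrable. Then
\begin{equation}\label{eq:known}
\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{d}N\bigl(0,M^{-1}\Sigma(M^{-1})^T\bigr),\qquad
\hat\Sigma_n^{\mathrm{HW}}\xrightarrow{p}\tilde\Sigma;
\end{equation}
see \citet[Theorem~3.4]{opp17} and \citet[Theorem~4]{mod}. The centering condition $E(\theta_Q(X)\mid Z)=E(V\mid Z)$ required there follows from Lemma~\ref{lem:gap}(a) below. If $A\mu$ has a moment of order greater than two, the naive bootstrap, which resamples the pairs $(\hat\theta_{n,k},Z_k)$, has the normal limit in \eqref{eq:known} with $\tilde\Sigma$ in place of $\Sigma$ \citep[Theorem~7]{mod}.

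\begin{definition}
The estimator $\hat\theta_n$ is \emph{safe} if $\tilde\Sigma-\Sigma$ is positive semidefinite in every regression model.
\end{definition}

For nonsingular $\tilde\Sigma$, this matrix inequality says exactly that the Huber-White Wald tests of all linear hypotheses keep their asymptotic level.

The simplest regression models are the \emph{two-sample problems}. Here $Z\in\{0,1\}$ with $p=P(Z=1)\in(0,1)$, $A=(1,Z)^T$, and a smooth link function with positive derivative maps $\mu(\beta,Z)$ to $\beta_1+\beta_2Z$. Let $w_z$ be the derivative of the link at $E(V\mid Z=z)$. The second component of $-M^{-1}A$ is
\begin{equation}\label{eq:Astar}
A_*=\frac{w_1Z}{p}-\frac{w_0(1-Z)}{1-p}.
\end{equation}
We write $\sigma^2$ for the asymptotic variance of the estimated treatment effect $\beta_2$, and $\tilde\sigma^2$ for the limit of its Huber-White estimate. If both are positive, the two-sided test with nominal level $\alpha$ rejects the true value of $\beta_2$ with limiting probability
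\begin{equation}\label{eq:size}
2\Phi(-z_{1-\alpha/2}\,\tilde\sigma/\sigma),
\end{equation}
where $\Phi$ is the standard normal distribution function and $z_{1-\alpha/2}$ its quantile. This is also the limiting non-coverage of the naive bootstrap percentile interval.

\section{A criterion for conservative covariance estimation}\label{sec:criterion}

We first express the bias through the way in which $\theta_Q$ varies with $Q$. For $a\in L^1(Q)$ define
\[
(H_Qa)(x)=E_Q\bigl(a(W)\ddot\phi_Q(X,x)\bigr),\qquad
\Gamma_Q(a)=-2E_Q\bigl(a(W)\theta_Q(X)(H_Qa)(X)\bigr)-\|H_Qa\|_Q^2 .
\]
The quadratic form $\Gamma_Q$ is continuous on $L^1(Q)$. For bounded $a$ with $E_Q(a)=0$, we write $Q_t=(1+ta)Q$ and $a_t=a/(1+ta)$, where $t$ ranges over the open interval on which $Q_t\in\cQ$.

\begin{lemma}\label{lem:gap}
For every $Q\in\cQ$ the following hold.
\begin{enumerate}[(a)]
\item $E(\theta_Q(X)\mid W)=V$.
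\item $H_Q1=0$, and $H_Qa\in\cN$ for all $a\in L^1(Q)$. For bounded centered $a$, the map $t\mapsto\theta_{Q_t}$ is continuously differentiable in the supremum norm, with derivative $H_{Q_t}a_t$.
\item In every regression model, $u^T(\tilde\Sigma-\Sigma)u=\Gamma_Q\bigl(E(u^TA\mid W)\bigr)$ for all $u\in\mathbb R^q$.
\end{enumerate}
\end{lemma}

Part (a) is the adjoint equation for influence functions of \citet{vdv}. It shows that $\theta_{Q'}(X)$ is an unbiased substitute for $V$ even when $Q'$ is not the true distribution. Safety is decided by comparing the variances of these substitutes.

\begin{theorem}\label{thm:criterion}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The estimator is safe.
\item[(b)] For every $Q\in\cQ$ and every bounded $a$ with $E_Q(a)=0$,
\[
\liminf_{t\to0}\frac1{t^2}\left\{\Var_Q\Bigl(\frac{\theta_Q+\theta_{Q_t}}2\Bigr)-\Var_Q(\theta_Q)\right\}\ge0 .
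\]
\end{enumerate}
If $V$ is not almost surely constant, they are also equivalent to:
\begin{enumerate}
\item[(c)] $\tilde\sigma^2\ge\sigma^2$ in every two-sample problem, with every link function.
\end{enumerate}
For a safe estimator, the expression in (b) converges to $\Gamma_Q(a)/4$, and
\begin{equation}\label{eq:self}
\Var_Q(\theta_Q)\le\Var_Q(\theta_{Q'})\qquad\text{for all }Q,Q'\in\cQ .
\end{equation}
\end{theorem}

Thus an estimator is safe precisely when, up to second order, its influence function cannot be improved by averaging it with the one belonging to a nearby distribution. We call \eqref{eq:self} \emph{self-efficiency}.

Condition (b) holds whenever $\theta_Q$ minimizes $\Var_Q$ over a fixed convex set of unbiased substitutes. Affine sets will turn out to be the relevant case.

\begin{definition}
The estimator is of \emph{projection type} with respect to a closed linear subspace $\cM\subset\cN$ if, for all $Q,Q'\in\cQ$,
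\[
\theta_{Q'}-\theta_Q\in\cM\qquad\text{and}\qquad\langle\theta_Q,g\rangle_Q=0\quad\text{for all }g\in\cM .
\]
\end{definition}

In other words, $\theta_Q$ is the residual of $\theta_{Q_0}$ after least squares regression on $\cM$ under $Q$. The next lemma is the version of the argument of \citet{pierce} that applies to pseudo-observations.

\begin{lemma}\label{lem:projection}
An estimator of projection type is safe. In every regression model, $-h(X)$ is the componentwise orthogonal projection of $U$ onto $\cM$, and
\begin{equation}\label{eq:pythagoras}
\tilde\Sigma-\Sigma=\Cov\bigl(h(X)\bigr).
\end{equation}
\end{lemma}

For example, suppose that the estimator is efficient at every $Q$ in the model with known $K$. Its influence function then lies in the closure of the scores $E_Q(a(W)\mid X)$, which are orthogonal to $\cN$. So it is of projection type with $\cM=\cN$. Under coarsening at random, knowledge of $K$ does not change the efficiency bound \citep{vdlr}. Hence efficient estimators satisfying Assumption~\ref{ass:functional} are safe under every such mechanism.

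\section{Classification under right-censoring}\label{sec:classification}

We now prove a converse of Lemma~\ref{lem:projection}. It uses the following property of the observation scheme.

\begin{assumption}\label{ass:complete}
The observation $X$ contains an indicator $\Delta$ such that $X=(1,W)$ on $\{\Delta=1\}$, and $\pi(W)=P(\Delta=1\mid W)$ is bounded away from zero. If $g\in\cN$ and $\Delta g=0$ almost surely, then $g=0$ almost surely.
\end{assumption}

Right-censoring has this property as soon as follow-up can be completed at any time, for instance by death. To be precise, let $W$ consist of a time $T\le\tau$ at which the response is settled and a c\`adl\`ag history stopped at $T$. Let $(\mathcal F_s)$ be generated by this history and by $1\{T\le s\}$. With a censoring time $C$, we observe $\Delta=1\{C\ge T\}$, the time $\min(C,T)$, and the history up to that time.

\begin{lemma}\label{lem:right}
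Suppose that, given $W$, the time $C$ has a bounded $(\mathcal F_s)$-predictable hazard $\lambda$ on $[0,T]$. Suppose also that $1\{T\le s\}$ has an $(\mathcal F_s)$-intensity on $[0,\tau)$ which is positive up to $T$. Then Assumption~\ref{ass:complete} holds.
\end{lemma}

Estimators for censored data come in families that handle many responses in the same way. We formalize this by allowing binary \emph{labels} $\eps_1,\eps_2,\ldots\in\{-1,1\}$ that are recorded when follow-up is complete, such as a cause of death or the result of a final examination. With $k$ labels, the complete and the observed data are
\[
W^{(k)}=(W,\eps_1,\dots,\eps_k),\qquad X^{(k)}=(X,\Delta\eps_1,\dots,\Delta\eps_k).
\]
Given $W^{(k)}$, the observation $X$ still has distribution $K(W,\cdot)$. The class $\cQ^{(k)}$ is defined like $\cQ$, with $Q_0$ extended by independent uniform labels.

\begin{definition}\label{def:method}
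Let $\mathcal V$ be a linear space of bounded responses, each depending on $W$ and finitely many labels, that contains the labels themselves. A \emph{method} assigns to each $v\in\mathcal V$ an estimator $\hat\theta_n(v)$ satisfying Assumption~\ref{ass:functional}, such that
\begin{enumerate}[(i)]
\item $\hat\theta_n(v)$ is linear in $v$ and uses only the labels on which $v$ depends,
\item $\hat\theta_n(\eps_j)$ changes its sign when all observed values of $\eps_j$ are reversed.
\end{enumerate}
Its limiting pseudo-observations are denoted by $\theta_{Q,v}$.
\end{definition}

The space $\mathcal V$ may be as small as the span of one response of interest and the labels. Conditions (i) and (ii) hold for complete-case weighting with any weights computed from $X_1,\dots,X_n$, including normalized and calibrated weights. They also hold for augmented versions with linear working regressions. No such form is assumed, however.

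\begin{theorem}\label{thm:classification}
Under Assumption~\ref{ass:complete}, the following statements about a method are equivalent.
\begin{enumerate}[(a)]
\item All its estimators are safe.
\item All its estimators are self-efficient.
\item There is a closed linear subspace $\cM\subset\cN$, depending neither on the response nor on $Q$, with respect to which all its estimators are of projection type.
\end{enumerate}
\end{theorem}

For a method, the inequality between $\tilde\Sigma$ and $\Sigma$ therefore implies the identity \eqref{eq:pythagoras}. It also follows that the inconsistency established by \citet{mod} cannot be removed by a different choice of method.

\begin{corollary}\label{cor:exact}
Make Assumption~\ref{ass:complete}. Suppose that some nonzero $g\in\cN$ satisfies $\langle\theta_{Q,v},g\rangle_Q=0$ for all $Q$ and $v$. Then $\tilde\Sigma\ne\Sigma$ for some response and some regression model.
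\end{corollary}

The hypothesis holds for every method that is regular in a coarsening-at-random model with at least one unknown censoring parameter: take $g$ to be the score of that parameter.

We next specialize to the estimators $n^{-1}\sum_k\Delta_kV_k/\hat\pi(W_k)$ studied by \citet{opp19}. Let $\cT\subset\cN$ be the closed linear span of the scores of the censoring model from which $\hat\pi$ is fitted. Under coarsening at random, $\cT$ does not depend on $Q$. Let $\Pi^{\cT}_Q$ be the orthogonal projection onto $\cT$. We speak of a \emph{weighting method} if the usual expansion
\begin{equation}\label{eq:weights}
\theta_{Q,v}=\frac{\Delta v}{\pi}-B_Q\Pi_Q^{\cT}\Bigl(\frac{\Delta v}{\pi}\Bigr)
\end{equation}
holds. Here $B_Q:\cT\to\cN$ is bounded and linear, depends only on the distribution of $W$, and satisfies $\Pi_Q^{\cT}B_Q=\mathrm{id}$. The operator $B_Q$ takes the efficient influence function of a censoring parameter to the influence function of its actual estimator; cf.\ \citet[Chapter~2]{vdlr}. The fit is \emph{efficient at $Q$} if $B_Q=\mathrm{id}$.

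\begin{theorem}\label{thm:weights}
Under Assumption~\ref{ass:complete}, a weighting method is safe if and only if its censoring fit is efficient at every $Q\in\cQ$. If the fit is not efficient at $Q$, then $\tilde\sigma^2<\sigma^2$ in a two-sample problem with response $\eps_1$, identity link, $W\sim Q$ and $P(Z=1\mid W)=1/2$.
\end{theorem}

\begin{remark}
The stratified Kaplan-Meier estimator and the Cox-Breslow estimator are efficient in their models \citep[Chapter~VIII]{abgk}, so their weights are safe. Aalen's least squares estimator behaves differently. Let the censoring hazard be $\lambda(s)=b_0(s)+b_1(s)Y$, bounded and bounded away from zero, where $Y$ is a bounded covariate with at least three support points among those at risk. Let $M^C$ be the censoring martingale. The range of $B_Q$ consists of integrals $\int(u_0(s)+u_1(s)Y)\,dM^C(s)$, while $\cT$ contains $\int\lambda(s)^{-1}dM^C(s)$. By the martingale isometry, $B_Q=\mathrm{id}$ would require $1/\lambda(s)$ to be affine in $Y$ for almost all $s$. Strict convexity excludes this unless $b_1=0$ almost everywhere. These weights are therefore unsafe whenever $Y$ affects censoring.
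\end{remark}

\section{Multi-state models}\label{sec:multistate}

Let $W$ be the path of a multi-state process $\xi$ on $[0,\tau]$ and let $V=1\{\xi_\tau=1\}$. The censoring time is independent of $(W,Z)$ and has survival function $G$. We take $\hat\theta_n$ to be the Aalen-Johansen estimator of the occupation probability $E(V)$, which is consistent without a Markov assumption \citep{datta}. This is the setting of \citet{akr} and of the software described by \citet{oap}.

Consider first the illness-death model without recovery, with states $0$ (healthy), $1$ (ill) and $2$ (dead). The conditions below hold, for instance, if the three transition intensities are constant and positive and both living states are possible at entry.

\begin{theorem}\label{thm:generic}
Let $G$ be continuous with $0<G(\tau)<1$. Let $Q$ be an illness-death distribution such that
\begin{enumerate}
\item the transition times are continuously distributed, and $Q(\xi_s=0)$ and $Q(\xi_s=1)$ are bounded away from zero on $[0,\tau]$,
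\item the time of death without illness has a subdensity bounded away from zero on $(0,\tau)$, and so does the pair of illness and death times on $\{0<s<u<\tau\}$.
\end{enumerate}
Then Assumption~\ref{ass:functional} holds with $Q_0=Q$, and there is a two-sample problem with $W\sim Q$ and $p=1/2$ in which both groups have the same occupation probabilities for all states and all times, but $\tilde\sigma^2<\sigma^2$.
\end{theorem}

To see how large the error can be, take any model that allows a transition from the initial state $0$ to a state $1$, and from there to another state, possibly $0$. Let $\tau=5$ and $P(Z=1)=p$, and fix $\pi\in(0,1)$ and $\rho\in[0,1]$.
\begin{itemize}
\item At time $1$, a subject of either group enters state $1$ with probability $p$. Let $I$ indicate this event.
\item At time $2$, each subject is independently censored with probability $1-\pi$. There is no other censoring, and there are no further transitions in group $0$.
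\item At time $3$, all subjects of group $1$ who are still in state $0$ enter state $1$.
\item At time $4$, a subject of group $1$ stays in state $1$ with probability $p+\rho(I-p)$ and leaves it otherwise.
\end{itemize}
Then $E(V\mid Z)=p$, so the hypothesis $\beta_2=0$ is true. For $\rho=0$, the process is Markov in each group.

\begin{theorem}\label{thm:unbounded}
In this two-sample problem, Assumption~\ref{ass:functional} holds. With the identity link, $\kappa=(1-\pi)/\pi$ and $r=1/(2-p)$, we have
\begin{align*}
\tilde\sigma^2&=1+\kappa\bigl\{r^2+2r(1-\rho)(1-p)^2\bigr\},\\
\sigma^2&=\tilde\sigma^2+\kappa(1-p)r^2\bigl\{r^2/p-2(1-\rho)\bigr\}.
\end{align*}
Consequently, for every $\alpha,\pi\in(0,1)$ and $\rho\in[0,1]$, the asymptotic type-I error of the Huber-White test of $\beta_2=0$ tends to one as $p\to0$.
\end{theorem}

The group means coincide in both theorems, so \eqref{eq:Astar} shows that the ratio $\sigma^2/\tilde\sigma^2$ is the same for every link. Table~\ref{tab} evaluates the formulas. No fixed inflation of the standard error can repair the test.

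\begin{table}[ht]
\centering
\caption{Variance ratio and asymptotic type-I error at the nominal level $5\%$ for $\pi=1/2$, computed from Theorem~\ref{thm:unbounded} and \eqref{eq:size}.}\label{tab}
\vspace{2mm}
\begin{tabular}{|ll|rrrrr|}
\hline
 & $p$ & 0.5 & 0.1 & 0.05 & 0.01 & 0.001\\ \hline
$\rho=0$ & $\sigma^2/\tilde\sigma^2$ & 0.86 & 1.09 & 1.37 & 3.60 & 28.6\\
 & type-I error (\%) & 3.5 & 6.0 & 9.4 & 30.1 & 71.4\\ \hline
$\rho=1$ & $\sigma^2/\tilde\sigma^2$ & 1.14 & 1.54 & 2.04 & 6.04 & 51.0\\
 & type-I error (\%) & 6.6 & 11.4 & 17.0 & 42.5 & 78.4\\ \hline
\end{tabular}
\end{table}

If all subjects start in the same state and no two consecutive transitions are possible, the model is a competing risks model. There the Aalen-Johansen estimator is safe \citep[Theorem~2]{o25}. Theorem~\ref{thm:unbounded} covers every other model with a common initial state.

\section{Discussion and recommendation}\label{sec:discussion}

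Whether Huber-White standard errors are conservative depends on the estimator that is jackknifed. Under right-censoring, a linear method has this property only if its limiting pseudo-observations are projection residuals. Beyond competing risks, the Aalen-Johansen estimator predicts the response of a censored subject from transition rates that are pooled over different histories. In general this prediction is not a least squares projection. We recommend the following.
\begin{enumerate}[(i)]
\item With efficient estimators, or with Kaplan-Meier or Cox weights from a correct censoring model, Huber-White tests are asymptotically valid. Their bias is given by one projection that is the same for all estimands.
\item With Aalen-Johansen pseudo-observations beyond competing risks, or with inefficiently fitted weights, a consistent covariance estimator is needed to guarantee the level. The plug-in Wald test and the studentized bootstrap test of \citet{mod} use such an estimator and are not affected by our negative results.
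\item If only Huber-White software is available for a multi-state analysis with completely independent censoring, one can jackknife the Kaplan-Meier weighted mean of the state indicator instead.
\end{enumerate}

Our results are asymptotic and assume bounded responses and a correct censoring model. The classification concerns methods in the sense of Definition~\ref{def:method} under Assumption~\ref{ass:complete}. For an isolated estimator, or for schemes such as bivariate censoring, Theorem~\ref{thm:criterion} still decides safety, but we do not claim that safety implies the projection structure.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
A sample from a mixture of two members of $\cQ$ splits into samples from the components, and $F_n$ is the weighted mean of their averages. By Assumption~\ref{ass:functional}(a), the map $Q\mapsto F_Q$ is therefore affine. If $\ell$ is one of the continuous linear functionals $\phi'_F$ or $\phi''_F(\cdot,y)$, the law of large numbers gives $\ell(F_Q)=E_Q\ell(\delta_X)$. In particular, $E_Q\theta_Q=E_QV$ and $H_Q1=0$.

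For bounded centered $a$, write $F_t=F_{Q_t}=F_Q+t\nu$. Then
\begin{equation}\label{eq:nu}
\ell(\nu)=E_Q\bigl(a\,\ell(\delta_X)\bigr)=E_{Q_t}\bigl(a_t\,\ell(\delta_X-F_t)\bigr).
\end{equation}
Differentiating $\phi(F_t)=E_{Q_t}V$ at zero gives $E_Q(a\theta_Q)=E_Q(aV)$. This identity also holds for constant $a$, which proves (a).

By the chain rule, uniformly in $x$,
\[
\frac{d}{dt}\theta_{Q_t}(x)=\phi'_{F_t}(\nu)+\phi''_{F_t}(\nu,\delta_x-F_t)-\phi'_{F_t}(\nu).
\]
The right-hand side is continuous in $t$, uniformly in $x$, and equals $(H_{Q_t}a_t)(x)$ by \eqref{eq:nu}. Part (a) gives $\theta_{Q_t}-\theta_Q\in\cN$, so $H_Qa\in\cN$. Since $\ddot\phi_Q$ is bounded and $H_Q1=0$, this extends to $L^1(Q)$ and proves (b).

Finally let $a=E(u^TA\mid W)$. As $X$ and $Z$ are independent given $W$, we have $u^Th=H_Qa$ and $E(u^TA\,\theta_QH_Qa)=E(a\theta_QH_Qa)$. Moreover, $E(H_Qa\mid W,Z)=0$, so $E(u^TA\,\mu(\beta_0,Z)H_Qa)=0$. Expanding $\Var(u^TU+H_Qa)$ proves (c).
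\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
We compare each statement with
\begin{equation}\label{eq:positive}
\Gamma_Q(a)\ge0\qquad\text{for all }Q\in\cQ\text{ and all bounded }a .
\end{equation}
By continuity and Lemma~\ref{lem:gap}(c), \eqref{eq:positive} implies (a), and (a) implies (c). For the converses, we may scale $a$ so that $\sup|a|<1$. Define a binary covariate by
\begin{equation}\label{eq:design}
P(Z=1\mid W)=\bigl(1+a(W)\bigr)/2 .
\end{equation}
Then $E(2Z-1\mid W)=a$, so (a) with $u=(-1,2)^T$ gives \eqref{eq:positive}. If $\Cov_Q(a,V)\ne0$, the two group means differ. We can then choose a link with $w_1=p$ and $w_0=1-p$, which makes $A_*=2Z-1$. Thus (c) gives $\Gamma_Q(a)\ge0$ for such $a$. When $V$ is not constant, these functions are dense, and \eqref{eq:positive} follows.

It remains to show that (b) is equivalent to \eqref{eq:positive}. Write $\theta_t=\theta_{Q_t}$, and let $m(t)$ be the expression in braces in (b). All $\theta_t$ have the same mean under $Q$, so
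\begin{equation}\label{eq:midpoint}
m(t)=\tfrac12\bigl(\|\theta_t\|_Q^2-\|\theta_0\|_Q^2\bigr)-\tfrac14\|\theta_t-\theta_0\|_Q^2 .
\end{equation}
Each of the two conditions implies
\begin{equation}\label{eq:orthogonal}
\langle\theta_Q,H_Qa\rangle_Q=0\qquad\text{for all }Q\in\cQ\text{ and all bounded }a .
\end{equation}
For \eqref{eq:positive}, this follows from $\Gamma_Q(a+s)=\Gamma_Q(a)-2s\langle\theta_Q,H_Qa\rangle_Q$ for all $s\in\mathbb R$. For (b), it follows from $m(t)=t\langle\theta_Q,H_Qa\rangle_Q+o(t)$, because $t$ takes both signs.

Now assume \eqref{eq:orthogonal}, and put $\dot\theta_t=H_{Q_t}a_t$. Applied at $Q_t$, it states that $E_Q((1+ta)\theta_t\dot\theta_t)=0$. Hence
\begin{equation}\label{eq:path}
\frac d{dt}\|\theta_t\|_Q^2=-2tE_Q(a\theta_t\dot\theta_t)
=t\bigl\{\Gamma_{Q_t}(a_t)+\|\dot\theta_t\|_{Q_t}^2\bigr\}.
\end{equation}
The expression in braces is continuous in $t$. Integrating and inserting the result into \eqref{eq:midpoint} gives $m(t)=t^2\Gamma_Q(a)/4+o(t^2)$. Under \eqref{eq:orthogonal}, centering $a$ does not change $\Gamma_Q(a)$. This proves the equivalence and identifies the limit.

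For \eqref{eq:self}, take $a=dQ'/dQ-1$ and integrate \eqref{eq:path} over $[0,1]$, where it is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
Let $a$ be bounded and centered. Since $\cM$ is closed and contains $\theta_{Q_t}-\theta_Q$, it contains $H_Qa$. Differentiating $\langle\theta_{Q_t},g\rangle_{Q_t}=0$ gives
\[
\langle H_Qa,g\rangle_Q=-E_Q(a\theta_Qg),\qquad g\in\cM .
\]
Both conclusions also hold for constant $a$, and they extend to $L^2(Q)$ by continuity. For $a=E(A_j\mid W)$, the right-hand side equals $-E(U_jg)$, because $E(g\mid W,Z)=0$. So $h_j\in\cM$ and $U_j+h_j$ is orthogonal to $\cM$. This gives \eqref{eq:pythagoras}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:right}]
Put $G(s)=\exp(-\int_0^s\lambda)$. Then $\pi(W)=G(T)$ is bounded away from zero. Let $g\in\cN$ with $\Delta g=0$. On $\{\Delta=0\}$ we have $g(X)=u(C)$, where $u(s)$ is a measurable function of $s$ and of the history up to $s$. Also $E\int_0^T|u|\lambda G\,ds=E|g|<\infty$. The process
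\[
\Psi(s)=\int_0^{\min(s,T)}u(y)\lambda(y)G(y)\,dy
\]
is continuous and adapted, hence predictable, and $\Psi(T)=E(g\mid W)=0$. If $\lambda_T$ denotes the intensity of $T$, then
\[
0=P\bigl(T<\tau,\ \Psi(T)\ne0\bigr)=E\int_0^T1\{\Psi(s)\ne0\}\lambda_T(s)\,ds .
\]
Since $\lambda_T>0$, the process $\Psi$ vanishes on $[0,T]$ almost surely. Thus $u\lambda G=0$ almost everywhere on $[0,T]$, and $E|g|=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Lemma~\ref{lem:projection} and Theorem~\ref{thm:criterion} give (c)$\Rightarrow$(a)$\Rightarrow$(b). To prove (b)$\Rightarrow$(c), we add to the response a large multiple of a new label whose distribution is almost uniform. Self-efficiency then becomes a nearest point property in $L^2$. Steps~1 and~2 do not use (b).

\emph{Step 1: preliminaries.} Adding labels does not change $\cN$. Indeed, suppose $E(g(X^{(k)})\mid W^{(k)})=0$. On $\{\Delta=0\}$, the function $g$ depends on $X$ only. On $\{\Delta=1\}$, it must then equal $-E((1-\Delta)g\mid W)/\pi(W)$, which is also free of labels.

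Fix $k$. For $Q\in\cQ^{(k)}$ and a bounded function $c$ of $W$, the Riesz representation theorem defines $S_Qc\in\cN$ by
\begin{equation}\label{eq:riesz}
\langle S_Qc,g\rangle_Q=E_{Q_0}\bigl(c\,\Delta g/\pi\bigr)=E_{Q_0}\bigl(c(W)g(1,W)\bigr),\qquad g\in\cN .
\end{equation}
If $g\in\cN$ is orthogonal to every $S_Qc$, then $\Delta g=0$, and so $g=0$ by Assumption~\ref{ass:complete}. Hence the range of $S_Q$ is dense in $\cN$.

\emph{Step 2: a new label.} Write $\eps=\eps_{k+1}$. For small $|t|$, let $Q^{t,c}\in\cQ^{(k+1)}$ have the density $dQ/dQ_0+t\eps c(W)$. Under it, $W^{(k)}$ has distribution $Q$.

By the law of large numbers and the central limit theorem, the expansion \eqref{eq:linear} determines the limiting pseudo-observation almost surely. Therefore $\theta_{Q,v}$ inherits the properties in Definition~\ref{def:method}(i). At $t=0$, the distribution of the sample is invariant under reversal of $\eps$. By Definition~\ref{def:method}(ii), the limiting pseudo-observation of the response $\eps$ is then odd under this reversal. It therefore vanishes on $\{\Delta=0\}$, and Lemma~\ref{lem:gap}(a) shows that it equals $\Delta\eps/\pi$. Lemma~\ref{lem:gap}(a) and (b), applied in the direction $a=\eps c\,dQ_0/dQ$, give
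\begin{equation}\label{eq:L}
\theta_{Q^{t,c},\eps}=\frac{\Delta\eps}{\pi}+t\,g_{Q,t,c},\qquad g_{Q,t,c}\in\cN,\qquad g_{Q,t,c}\to L_Qc\quad\text{in }L^2\text{ as }t\to0 ,
\end{equation}
where $c\mapsto L_Qc\in\cN$ is linear.

\emph{Step 3: the key inequality.} Let $v\in\mathcal V$ depend on $W^{(k)}$ only, and abbreviate $\theta_Q=\theta_{Q,v}$. For the response $v+\eps/t$, the limiting pseudo-observations at $Q^{t,c}$ and at $(Q')^{t,c'}$ are $f+\Delta\eps/(t\pi)$ and $f'+\Delta\eps/(t\pi)$, where
\[
f=\theta_Q+g_{Q,t,c},\qquad f'=\theta_{Q'}+g_{Q',t,c'} .
\]
Neither $f$ nor $f'$ involves $\eps$. Hence
\[
E_{Q^{t,c}}\Bigl(f+\frac{\Delta\eps}{t\pi}\Bigr)^2=\|f\|_Q^2+2E_{Q_0}(c\,\Delta f/\pi)+t^{-2}E_Q(1/\pi),
\]
and the same formula holds for $f'$. Both pseudo-observations have the same mean, and $f-f'\in\cN$. So self-efficiency at $Q^{t,c}$ and \eqref{eq:riesz} give
\[
\|f\|_Q^2+2\langle S_Qc,f-f'\rangle_Q\le\|f'\|_Q^2 .
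\]
Completing the squares and letting $t\to0$, we obtain
\begin{equation}\label{eq:key}
\|S_Qc+\theta_Q+L_Qc\|_Q\le\|S_Qc+\theta_{Q'}+L_{Q'}c'\|_Q
\end{equation}
for all $Q,Q'\in\cQ^{(k)}$ and all bounded $c,c'$.

\emph{Step 4: the subspace.} Let $\cM_Q$ be the closure of the range of $L_Q$. Let $\Pi$ be the $Q$-orthogonal projection onto $\cM_Q$, and put $\Pi^\perp=\mathrm{id}-\Pi$. First take $v=0$, so that $\theta_Q=\theta_{Q'}=0$. With $Q'=Q$, inequality \eqref{eq:key} says that $L_Qc=-\Pi S_Qc$. With general $Q'$, it then says that the $Q$-distance from $S_Qc$ to $\cM_Q$ is at most its $Q$-distance to $\cM_{Q'}$. By density, the same is true for every element of $\cN$. Applied to the elements of $\cM_{Q'}$, this gives $\cM_{Q'}\subset\cM_Q$. By symmetry, all these spaces coincide. Call the common space $\cM^{(k)}$.

\emph{Step 5: general responses.} Minimize over $c'$ in \eqref{eq:key} and use density again. This yields
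\[
\|\theta_Q+\Pi^\perp g\|_Q\le\|\Pi^\perp(\theta_{Q'}+g)\|_Q\qquad\text{for all }g\in\cN .
\]
The choice $g=0$ and $Q'=Q$ shows that $\Pi\theta_Q=0$. Next put $d=\theta_{Q'}-\theta_Q\in\cN$ and $e=\Pi^\perp d$, and choose $g=-sd$. The inequality becomes $\|\theta_Q-se\|_Q\le\|\theta_Q+(1-s)e\|_Q$, that is,
\[
0\le2\langle\theta_Q,e\rangle_Q+(1-2s)\|e\|_Q^2 .
\]
Letting $s\to\infty$ forces $e=0$. Thus all estimators involving only the first $k$ labels are of projection type with respect to $\cM^{(k)}$.

Finally, let $\cM$ be the closed span of all differences $\theta_{Q',v}-\theta_{Q'',v}$, with any number of labels. Such a difference and any given $\theta_{Q,v'}$ can be regarded as belonging to a common $k$, by adding independent uniform labels. They are then $Q$-orthogonal by the preceding paragraph. So $\cM$ satisfies (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
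Suppose that $\tilde\Sigma=\Sigma$ always. By Theorem~\ref{thm:classification} and \eqref{eq:pythagoras}, $h=0$ always. The designs \eqref{eq:design} then show that $H_Qa=0$ for all bounded $a$. By Lemma~\ref{lem:gap}(b), the limiting pseudo-observations do not depend on $Q$. In particular, with $k=0$ in the previous proof, $\theta_{Q^{t,c},\eps}=\Delta\eps/\pi$. The hypothesis gives
\[
0=\langle\Delta\eps/\pi,g\rangle_{Q^{t,c}}=t\langle S_Qc,g\rangle_Q
\]
for all $c$ and small $t$. The range of $S_Q$ is dense, so $g=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
If $B_Q=\mathrm{id}$ for all $Q$, then \eqref{eq:weights} is of projection type with respect to $\cT$, and the method is safe.

Suppose that $B_Qg=g+e$ with $g\in\cT$ and $e\ne0$. Since $\Pi_Q^{\cT}B_Q=\mathrm{id}$, the function $e\in\cN$ is $Q$-orthogonal to $\cT$. Use Steps~1 and~2 above with $k=0$. Under $Q^{t,c}$, the projection of $\Delta\eps/\pi$ onto $\cT$ is $t\Pi_Q^{\cT}S_Qc$. Comparing \eqref{eq:weights} with \eqref{eq:L} gives $L_Qc=-B_Q\Pi_Q^{\cT}S_Qc$. For the response $\eps$ and the direction $a=\eps c\,dQ_0/dQ$, we obtain, with $y=S_Qc$,
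\[
\Gamma_{Q^{0,c}}(a)=-2\langle S_Qc,L_Qc\rangle_Q-\|L_Qc\|_Q^2
=2\langle y,B_Q\Pi_Q^{\cT}y\rangle_Q-\|B_Q\Pi_Q^{\cT}y\|_Q^2 .
\]
The last expression is continuous in $y\in\cN$. At $y=g-se$ it equals $\|g\|_Q^2-(2s+1)\|e\|_Q^2$, which is negative for large $s$. By density it is negative for some $y=S_Qc$.

Scale $c$ so that $\sup|a|<1$, and put $P(Z=1\mid W,\eps)=(1+a)/2$. Then $P(Z=1\mid W)=1/2$ and $A_*=2(2Z-1)$. Lemma~\ref{lem:gap}(c) gives $\tilde\sigma^2-\sigma^2=4\Gamma_{Q^{0,c}}(a)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $N_{ij}$ count the $i\to j$ transitions of the uncensored path. Put $p_i(s)=Q(\xi_s=i)$ and $d\Lambda_{ij}=dE_QN_{ij}/p_i$.

To check Assumption~\ref{ass:functional}, let $\delta_x$ collect the initial state indicators and the counting processes of observed transitions and of censorings from each living state. Use the $p$-variation norm with an exponent in $(4/3,2)$. Part (a) follows from the rate $O_p(n^{(1-p)/p})$ for averages of bounded counting processes \citep[Theorem~3]{o19}. The at-risk probabilities $p_0G$ and $p_1G$ are bounded away from zero for each member of $\cQ$. Part (b) thus follows from the smoothness of inversion, integration and product integration in this norm \citep{dudley,opp17}. Part (c) holds because, by the definition of $\Lambda$, the occupation probabilities solve the forward equation with rates $\Lambda$.

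Let $f(s,i)$ be the $(i,1)$ entry of the product integral of these rates over $(s,\tau]$. Explicitly, $f(s,2)=0$ and
\begin{equation}\label{eq:f}
f(s,1)=\exp\Bigl(-\int_s^\tau\frac{dE_QN_{12}}{p_1}\Bigr),\qquad
f(s,0)=\frac1{p_0(s)}\int_s^\tau f(u,1)\,dE_QN_{01}(u).
\end{equation}
Put $R_s=1\{C>s\}/G(s)$. The influence function of the Nelson-Aalen estimator of $\Lambda_{ij}$ has increments $R_{s-}(dN_{ij}-1\{\xi_{s-}=i\}d\Lambda_{ij})/p_i$. Duhamel's equation \citep[Section~II.6]{abgk} therefore gives
\[
\theta_Q=f(0,\xi_0)+\sum_{i<j}\int_0^\tau R_{s-}\bigl(f(s,j)-f(s,i)\bigr)\bigl(dN_{ij}-1\{\xi_{s-}=i\}d\Lambda_{ij}\bigr).
\]
By the backward equation for $f$, the sum equals $\int_0^\tau R_{s-}\,df(s,\xi_s)$. Since $f(\tau,\xi_\tau)=V$, integration by parts yields
\[
\theta_Q=V+\int_0^\tau\bigl(V-f(s,\xi_s)\bigr)\,dR_s .
\]
These formulas hold for every member of $\cQ$. Let $\dot f$ be the derivative of \eqref{eq:f} along $Q_t$ at $t=0$. Then $H_Qa=-\int_0^\tau\dot f(s,\xi_s)\,dR_s$. The process $R$ is a martingale independent of $W$, with $E(R_s^2)=1/G(s)$. Consequently,
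\begin{equation}\label{eq:AJgap}
\Gamma_Q(a)=\int_0^\tau E_Q\Bigl(2a\bigl(V-f(s,\xi_s)\bigr)\dot f(s,\xi_s)-\dot f(s,\xi_s)^2\Bigr)\,d\frac1{G(s)} .
\end{equation}

Choose $s_0<\tau$ with $G(s_0)<1$. Let $T_1<T_2<T_3$ be independent and uniform on three disjoint subintervals of $(s_0,\tau)$. Let $P_{ij}$ be the distribution of the path that starts healthy, falls ill at $T_i$ and dies at $T_j$. Let $P_2$ be that of the path that starts healthy and dies without illness at $T_2$. Define the signed measure
\[
\gamma=P_{12}+P_{23}-P_{13}-P_2 .
\]
By condition 2, $\gamma=aQ$ for a bounded centered $a$.

In both the positive and the negative pair of paths, state $0$ is left at $T_1$ and $T_2$, and state $2$ is entered at $T_2$ and $T_3$. Hence $\gamma(\xi_s=i)=0$ for all $s$ and $i$. Moreover, $V=0$ on all four paths. The first term in \eqref{eq:AJgap} therefore vanishes. Along $Q+t\gamma$, the function $p_1$ is unchanged, while $E N_{12}(s)$ changes by $tP(T_2\le s)$. Thus
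\[
\dot f(s,1)=-f(s,1)\,E\bigl(1/p_1(T_2)\bigr)<0\qquad\text{for }s\le s_0,
\]
and $\Gamma_Q(a)<0$.

Scale $\gamma$ so that $\sup|a|<1$, and use the design \eqref{eq:design}. The groups have probability $1/2$ each and distributions $Q\pm\gamma$, so their occupation probabilities agree. As $A_*$ is a multiple of $2Z-1$, Lemma~\ref{lem:gap}(c) gives $\tilde\sigma^2<\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Let $J$ indicate occupation of state $1$ just after time $3$. Then $W=(I,J,V)$ with $I\le J$ and $V\le J$, and $X=(I,\Delta,\Delta J,\Delta V)$. With bars denoting sample means, the Aalen-Johansen estimator is
\[
\hat\theta_n=\bigl(\bar I+(1-\bar I)\hat g\bigr)\hat r,\qquad
\hat g=\frac{\overline{\Delta(1-I)J}}{\overline{\Delta(1-I)}},\qquad
\hat r=\frac{\overline{\Delta V}}{\overline{\Delta J}} .
\]
Take $Q_0$ to be the distribution of $W$. The estimator is a rational function of finitely many sample means, and its denominators have positive limits on $\cQ$. We have $\hat g\to g=E(J\mid I=0)$ and $\hat r\to r=E(V)/E(J)$, so $\hat\theta_n\to E(V)$. Thus Assumption~\ref{ass:functional} holds. Put $f=r(g+(1-g)I)$. The delta method gives
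\[
\theta_Q=f+\frac\Delta\pi\bigl(r(1-I)(J-g)+V-rJ\bigr)=V+\Bigl(\frac\Delta\pi-1\Bigr)(V-f),
\]
where we used $(1-I)(J-g)=J-g-(1-g)I$.

To vary the group proportion separately, write $m$ for the parameter within the groups. That is, $P(I=1\mid Z)=m$ and $P(V=1\mid I,Z=1)=m+\rho(I-m)$, while $P(Z=1)=p$. We set $m=p$ at the end. Then $g=p$, $r=m/(m+(1-m)p)$, and
\[
f=m+b(I-m),\qquad b=(1-p)r,\qquad b'=\frac{\partial b}{\partial p}=-\frac{r^2}{m}.
\]
For the identity link, $A_*=(Z-p)/(p(1-p))$. With $a=E(A_*\mid W)$, the measure $aQ$ is the difference of the two group distributions. So $Q_t$ is their mixture with proportion $p+t$, and Lemma~\ref{lem:gap}(b) gives $H_Qa=-(\Delta/\pi-1)b'(I-m)$.

The factor $\Delta/\pi-1$ is independent of $(W,Z)$, with mean zero and variance $\kappa$. Therefore
\begin{align*}
\tilde\sigma^2&=E\bigl(A_*^2(V-m)^2\bigr)+\kappa E\bigl(A_*^2(V-f)^2\bigr),\\
\sigma^2&=E\bigl(A_*^2(V-m)^2\bigr)+\kappa E\Bigl(\bigl\{A_*(V-f)-b'(I-m)\bigr\}^2\Bigr).
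\end{align*}
In group $z$, both $V$ and $I$ have mean $m$ and variance $s^2=m(1-m)$. Their correlation $\rho_z$ is $1$ for $z=0$ and $\rho$ for $z=1$. Hence
\[
E\bigl((V-f)^2\mid Z=z\bigr)=s^2(1-2b\rho_z+b^2),\qquad
E\bigl((V-f)(I-m)\mid Z=z\bigr)=s^2(\rho_z-b).
\]
It follows that
\begin{align*}
\tilde\sigma^2&=\frac{s^2}{p(1-p)}\Bigl[1+\kappa\bigl\{(1-b)^2+2b(1-\rho)(1-p)\bigr\}\Bigr],\\
\sigma^2-\tilde\sigma^2&=\kappa s^2b'\bigl\{b'+2(1-\rho)\bigr\}.
\end{align*}
For $m=p$ we have $r=1/(2-p)$ and $1-b=r$, which gives the stated formulas. As $p\to0$, we have $\tilde\sigma^2\le1+3\kappa$ and $p\sigma^2\to\kappa/16$. Hence $\tilde\sigma/\sigma\to0$, and \eqref{eq:size} tends to one.
\end{proof}

\end{document}
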